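# When Does Preprocessing Help Training Over-parameterized Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-layer network of width $m$ with Gaussian weights and a suitably shifted ReLU, only about $m^{4/5}$ neurons fire on an input. Song, Yang and Zhang (NeurIPS 2021) used this to obtain training iterations of sublinear cost. However, either their saving vanishes as the dimension $d$ grows, or their preprocessing is exponential in $d$. We determine what polynomial preprocessing of the weights and of the $n$ data points can achieve at this initialization.

- For $d=\omega(\log m)$, sparsity saves no polynomial factor. A forward pass costs $nm^{1-o(1)}$, unless average-case closest pair has a truly subquadratic algorithm.
- For $\omega(1)\le d\le O(\log m)$, the optimal exponent of $m$ is exactly $4/5$, assuming the Strong Exponential Time Hypothesis (SETH).

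Both lower bounds extend to the total running time of any optimizer that stays near the initialization.

The first result comes with an unconditional equivalence. Evaluating the network in sublinear time, reporting all its firing neurons in sublinear time, and merely finding firing neurons faster than uniform sampling are each equivalent to sublinear exact nearest neighbor search among random strings.

## 1 Introduction

One pass of a two-layer network with $m$ neurons over $n$ points in $\mathbb R^d$ involves $mn$ inner products. Systems such as SLIDE [CMF+20] and MONGOOSE [CLP+21] skip most of them by indexing the weights with locality-sensitive hashing (LSH).

Song, Yang and Zhang [SYZ21] gave a provable version of this idea. They draw Gaussian weights, shift the ReLU by $\sqrt{0.4\log m}$, and find the firing neurons by half-space reporting. An iteration then costs $\widetilde O(m^{1-\Theta(1/d)}nd)$ after preprocessing the weights, or $\widetilde O(m^{4/5}nd)$ after preprocessing the data in time $O(n^d)$.

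Both guarantees deteriorate with the dimension. Known lower bounds do not explain this, because they choose the weights adversarially, whereas an over-parameterized network stays close to its Gaussian initialization. This leaves the following question.

> *For the randomly initialized network itself, in which dimensions does polynomial preprocessing turn sparsity into speed, and by how much?*

We treat every shift $b=\sqrt{2\alpha\log m}$ with $\alpha\in(0,1)$. About $m^{1-\alpha}$ neurons then fire, and [SYZ21] is the case $\alpha=1/5$. Our contributions are these.

- **An equivalence (Theorem 6.1).** A polynomial saving that is uniform over all dimensions $C\log m$ exists if and only if one exists for exact nearest neighbor search among random strings. In particular, the answer does not depend on $\alpha$, and every fast evaluation method yields a fast half-space reporting structure for the weights.
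- **High dimension (Theorem 6.2).** If average-case closest pair is hard and $d=\omega(\log m)$, then evaluation and training both need time $nm^{1-o(1)}$. Moreover, no retrieval scheme, including LSH, finds firing neurons polynomially faster than uniform sampling.
- **Low dimension (Theorem 6.3).** For $d=O(\log m)$, time $nm^{1-\alpha+\epsilon}$ suffices for evaluation. Under SETH, time $nm^{1-\alpha-\epsilon}$ is impossible already in a large constant dimension.

**Fast training of wide networks.** Van den Brand, Peng, Song and Weinstein [BPSW21] train in total time close to $mnd$. Alman, Liang, Song, Zhang and Zhuo [ALS+23] remove the exponential preprocessing of [SYZ21], but their setup computes all $mn$ inner products between weights and data. Theorem 6.2 says that this cost cannot be avoided.

**Fine-grained lower bounds.** The closest lower bounds are those of Backurs, Indyk and Schmidt [BIS17] for risk minimization and gradients, and of [ALS+23] for maintaining the firing neurons. Both use worst-case weights. Average-case hardness from worst-case hypotheses is known for low-degree polynomials over finite fields [BRSV17] and for counting cliques [BBB19]. Our low-dimensional result uses the dimension reductions for Orthogonal Vectors of Williams [Wil18], Chen [Che20], and Saha, Xu and Ye [SXY26].

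**Search among random points.** A planted pair whose correlation is far above the background can be found in truly subquadratic time [Val15]. For the closest pair among $N$ uniform strings of length $C\log N$, the best bound we know is $N^{2-\Omega(\log\log C/\log C)}$, due to Alman, Andoni and Zhang [AAZ24]. Our high-dimensional assumption is that the optimal exponent for this problem tends to $2$.

## 2 Challenges and Techniques

**Challenge 1: How can Gaussian weights encode a hard instance?** An algorithm for random networks may fail on every structured network.

**Solution 1.** We store the instance in the differences between networks. Each item of the instance gets a neuron, and we translate that neuron in a direction determined by the item. A single translated copy has the correct distribution, so the algorithm must handle it.

**Challenge 2: How can one neuron be isolated?** The algorithm returns one number per input, and that number is a sum over polynomially many firing neurons.

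**Solution 2.** We construct a short linear combination of shifted ReLUs. It nearly cancels a neuron unless the neuron's translation direction is orthogonal to the input. Applying it to the outputs on the translated networks tests whether any item matches the input.

**Challenge 3: How can the lower bound exceed the number of firing neurons?** A neuron that does not fire is invisible. If we store items only on neurons known to be near the threshold, we obtain the exponent $1-\alpha$ and no more.

**Solution 3.** In high dimension we store items on nearly all neurons and arrange that the item we seek is near the threshold. We map a random string to an exactly Gaussian vector. The map is tuned so that a close pair of strings produces a pre-activation near $b$. This neuron then hides among the many that are near $b$ by chance.

## 3 Preliminaries

**Notations.** Logarithms are natural, $\sigma(z)=\max\{z,0\}$, and $\gamma_d$ is the standard Gaussian measure on $\mathbb R^d$. The notation $\widetilde O$ hides polylogarithmic factors. We fix $\alpha\in(0,1)$ and $\beta\in[0,1]$, and put $n=\lceil m^\beta\rceil$. We always assume that $d\le m^{o(1)}$ and that $m$ is large in terms of all constants.

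Section 3.1 defines the computational tasks, Section 3.2 states the hypotheses, and Section 3.3 collects three tools that are proved in the appendix.

### 3.1 Problem Formulation

**Definition 3.1 (Network [SYZ21]).** Let $b=\sqrt{2\alpha\log m}$. Draw $w_r\sim\gamma_d$ and uniform signs $a_r$, all independently, and set
$$f(W,x,a)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\langle w_r,x\rangle-b).$$
Neuron $r$ *fires* on $x$ if $\langle w_r,x\rangle>b$. A *batch* is a list $X$ of $n$ unit vectors with $\|x_i\pm x_j\|_2\ge 1/(n\log m)$ for $i\ne j$. We write $F(W)\in\mathbb R^n$ for the outputs on the batch.

**Definition 3.2 (Evaluator).** A $(\theta,\epsilon,c)$-evaluator has three stages, which may share random coins.

1. The first preprocesses $(W,a)$ in time $O(m^c)$.
2. The second preprocesses $X$ in time $O(m^c)$.
3. The third has random access to both results and outputs $\widehat F\in\mathbb R^n$ in time $O(nm^{\theta-\epsilon})$.

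For every batch and every $i$, we require $|\widehat F_i-F(W)_i|\le m^{-1/2-\epsilon}$ with probability at least $0.9$ over the initialization and the coins.

The accuracy is slightly finer than the contribution of one firing neuron. When $n=1$, correctness on a *uniformly random* input is enough, since one can apply a shared random rotation to the weights and the input.

**Definition 3.3 (Local trainer).** A $(\theta,\epsilon,c)$-trainer with movement $\Lambda$ has the same two preprocessing stages. Its third stage receives labels $y$ and a number $E$, and runs in time $O(nm^{\theta-\epsilon})$. It outputs a description of weights $W'$ from which any $w_r'$ can be computed in time $nm^{o(1)}$.

For every batch, the following must hold with probability at least $0.95$ over initialization and preprocessing. Whenever $1/m\le E\le\sqrt n\log m$ and $\|y-F(W)\|_2\le E$, with probability at least $1-\log^{-2}m$ over fresh coins,
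$$\|y-F(W')\|_2\le E/4\qquad\text{and}\qquad\|W'-W\|_F\le\Lambda E.$$

A trainer need not compute gradients or predictions. It only has to reduce the residual bound by a constant factor.

**Conventions.** We may assume $c\ge2$ and $\epsilon\le1-\alpha$. An algorithm for dimension $d$ gives one for every smaller dimension: pad the weights with fresh Gaussians and the inputs with zeros.

Algorithms run on a word RAM and receive real numbers to polylogarithmically many bits. We describe the reductions over the reals. They use only elementary functions and explicit densities, so polylogarithmic working precision suffices.

### 3.2 Hardness Hypotheses

**Hypothesis OV.** For every $\epsilon>0$ there is a $C$ such that no randomized $O(N^{2-\epsilon})$-time algorithm decides whether two lists of $N$ vectors in $\{0,1\}^{\lceil C\log N\rceil}$ contain an orthogonal pair.

Randomized SETH implies Hypothesis OV [Wil05].

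Next let $C\ge3$ be an integer and $L=\lceil C\log N\rceil$. In the following two problems, all strings are independent and uniform in $\{\pm1\}^L$.

- $\mathsf{CP}_C$ [AAZ24]: given $u_1,\dots,u_N$ and $v_1,\dots,v_N$, find a pair maximizing $\langle u_j,v_i\rangle$, with probability $1-o(1)$.
- $\mathsf{NN}_C$: preprocess $u_1,\dots,u_N$. Then, given $v$, find a $j$ maximizing $\langle u_j,v\rangle$, with probability at least $0.9$.

**Hypothesis CP.** For every $\epsilon>0$ there is a $C$ such that $\mathsf{CP}_C$ cannot be solved in time $O(N^{2-\epsilon})$.

### 3.3 Codes and Gaussian Heads

We use the parameters
$$\kappa=(\log m)^{-1/8},\qquad\tau=\sqrt{1-4\kappa^2},\qquad A=(\log m)^{1/4}.$$

**Lemma 3.4 (Integer codes).** Fix $C,\eta>0$ and let $L\le C\log m$. For each property below, there are maps $U,V$ from strings of length $L$ to $\mathbb Z^{D-1}$ and a set $\mathcal T\subset\mathbb Z$, all computable in time $O(m)$, such that the property holds if and only if $\langle U(u),V(v)\rangle\in\mathcal T$.

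- Part 1. The property is $\langle u,v\rangle=k$, for a given $k$ and strings over $\{-1,0,1\}$. Here $D=O(\sqrt{\log m})$. All entries, all elements of $\mathcal T$, and $|\mathcal T|$ have magnitude $m^{o(1)}$.
- Part 2. The property is $\langle u,v\rangle=0$, for strings over $\{0,1\}$. Here $D$ depends only on $C$ and $\eta$, and the same quantities are at most $m^\eta$.

For a *target* $z\in\mathcal T$, we append $z$ to $U(u)$ and $-1$ to $V(v)$. The property then holds exactly when the resulting vectors in $\mathbb Z^D$ are orthogonal for some target.

**Fact 3.5 (Largest inner product).** In $\mathsf{CP}_C$ or $\mathsf{NN}_C$, put $k_0=\sqrt{L\log N/2}$. There is a $k_1\ge k_0$ such that the expected number of pairs with inner product at least $k_1$ is $O(\log^2N)$, and such a pair exists with probability $1-o(1)$.

**Lemma 3.6 (Gaussian heads).** There is a constant $K_\alpha$ with the following property. Let $L=O(\log m)$, and let $k\le L$ have the parity of $L$ and satisfy $k\ge\sqrt{K_\alpha L\log m}$. There is an efficient randomized map from $u\in\{\pm1\}^L$ to $h\in\mathbb R^L$ such that:

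- Part 1. If $u$ is uniform, then $h\sim\gamma_L$.
- Part 2. Fix $v\in\{\pm1\}^L$, an integer $s\ge m^{(1+\alpha)/2}$, and a set $\mathcal B$ with $\gamma_L^{\otimes s}(\mathcal B)\le m^{-\Omega(1)}$. Take $s$ independent uniform strings and condition one of them on having inner product $k$ with $v$. Map them independently and list the images in random order. With probability $1-e^{-\Omega(\sqrt{\log m})}$, the list lies outside $\mathcal B$ and the image $h$ of the conditioned string satisfies $|\tau\langle h,v\rangle/\sqrt L-b|\le A$.

## 4 Searching with a Network Evaluator

In Sections 4.1–4.3 we fix a $(\theta,\epsilon,c)$-evaluator with $\theta\in\{1-\alpha,1\}$, and put $\eta=\epsilon/100$. We turn the evaluator into a test for orthogonal pairs. Section 4.4 shows that a trainer yields an evaluator.

### 4.1 Hiding Neurons in a Gaussian Network

Let $\nu\le\rho\gamma_d$ be a probability measure with an explicit density, and let $s,t$ be positive integers with $s\le m/(4\rho t)$. A *tuple* is a list $Y=((w_r,a_r))_{r\le s}$. Let $\mu$ be the law of a tuple with independent weights from $\nu$ and independent uniform signs. For $S\subseteq[s]$, let $Y^S$ be $Y$ with the signs outside $S$ reversed.

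The next lemma combines rejection sampling with the sampler argument from direct product theorems [IJKW10].

**Lemma 4.1.** For each batch $X$ and index $i$, there is a set of *bad* tuples of $\mu$-measure at most $50/t$ for which the following holds. After preprocessing $(Y,S)$ and $X$ separately in time $\widetilde O(m^c)$, one can estimate the $n$ sums
$$\sum_{r\in S}a_r\,\sigma(\langle w_r,x_i\rangle-b)$$
in time $\widetilde O(nm^{\theta-\epsilon})$. If neither $Y$ nor $Y^S$ is bad for $(X,i)$, the $i$-th estimate has error at most $m^{-\epsilon}$ with probability at least $1-1/m$.

*Proof.* Draw a Gaussian network, and mark a neuron of weight $w$ with probability $\rho^{-1}\frac{d\nu}{d\gamma_d}(w)$. Each neuron is marked with probability $1/\rho$, and a marked weight has law $\nu$.

Fix $t$ disjoint blocks of $\lfloor m/t\rfloor$ positions. Let $Y_j$ list the first $s$ marked neurons of block $j$, with $Y_j=\bot$ if there are fewer. A block has at least $2s$ marks in expectation, so $\Pr[Y_j\ne\bot]\ge1/2$. Given this event, $Y_j\sim\mu$.

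Let $Z$ indicate that the evaluator fails on $(X,i)$, and put $g_j(Y)=\mathbb E[Z\mid Y_j=Y]-\mathbb EZ$. The $Y_j$ are independent, so the variables $g_j(Y_j)$ are projections of $Z-\mathbb EZ$ onto mutually orthogonal subspaces. Hence $\sum_j\mathbb E g_j(Y_j)^2\le1/4$, and
$$\mathbb E_\mu\Big(\frac1t\sum_jg_j\Big)^2\le\frac1t\sum_j\mathbb E_\mu g_j^2\le\frac1{2t}.$$
Call $Y$ bad if $\frac1t\sum_jg_j(Y)>0.1$. The bad tuples have measure at most $50/t$.

To *complete* $Y$, choose $j$ uniformly, draw a network with $Y_j\ne\bot$, and overwrite $Y_j$ by $Y$. This step does not use $X$. If $Y$ is not bad, the evaluator fails on the completion with probability at most $0.2$.

Now reverse the sign of every neuron of the completion except those in $S$. The result is distributed as a completion of $Y^S$. The average of the two network outputs, multiplied by $\sqrt m$, is the required sum. Both evaluations succeed with probability at least $0.6$. Take the median of $O(\log m)$ independent repetitions. ∎

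### 4.2 A Filter Made of Shifted ReLUs

The next construction is an approximate form of the "ghosts" of discrete tomography, which are signed arrays whose projections vanish in prescribed directions. We need one that is well conditioned.

**Lemma 4.2.** Let $H\ge1$ be an integer and $R$ a positive odd integer. There are complex numbers $\lambda_{p,q}$, for $0\le p\le R$ and $-1\le q\le R+1$, with $\sum|\lambda_{p,q}|\le4$, such that
$$G_k(z):=\sum_{p,q}\lambda_{p,q}\,\sigma(z+pk+q)$$
has the following properties.

- Part 1. $|G_k(z)|\le e^{-R/(32H^2)}$ for all real $z$ and all integers $0<|k|\le H$.
- Part 2. $|G_0(z)|\ge\frac1{2(R+1)}$ whenever $|z+R/2|\le1/2$.

*Proof.* Write
$$Q(Y,Z)=\Big(\frac{1+Y}2\Big)^R\Big(\frac{1+e^{-\mathrm i/H}Z}2\Big)^R=\sum_{p,q}c_{p,q}Y^pZ^q,$$
so that $\sum|c_{p,q}|=1$. Let $\operatorname{hat}(z)=\sigma(z+1)-2\sigma(z)+\sigma(z-1)$. Define $\lambda$ by expanding
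$$G_k(z)=\sum_{p,q}c_{p,q}\operatorname{hat}(z+pk+q).$$
Then $G_k$ is linear between consecutive integers, and $G_k(-j)$ is the coefficient of $Z^j$ in $Q(Z^k,Z)$.

For Part 1, it suffices to bound this Laurent polynomial on the unit circle. At $Z=e^{\mathrm i\phi}$ with $|\phi-1/H|\le\pi$, its modulus is
$$\big|\cos(k\phi/2)\,\cos((\phi-1/H)/2)\big|^R.$$
If $|\phi-1/H|\ge1/(2H)$, the second cosine is at most $\cos(1/(4H))$. Otherwise $1/(2H)\le|k\phi|\le3/2$, and the first cosine obeys that bound. Finally, $\cos(1/(4H))\le e^{-1/(32H^2)}$.

For Part 2, the two central coefficients of $Q(1,Z)$ have equal modulus, at least $1/(R+1)$. Their arguments differ by $1/H\le1$. Every convex combination of them therefore has modulus at least $\cos(1/2)/(R+1)$. ∎

### 4.3 The Group Test

Let $L=O(\log m)$, $D=O(\sqrt{\log m})$, $M=\lceil m^\eta\rceil$ and $s=\lfloor m^{\theta-31\eta}\rfloor$.

- A *group* consists of $s$ items. Item $r$ has a code $U_r\in\mathbb Z^D$ and a head $h_r\in\mathbb R^L$.
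- A *query list* consists of $n$ queries. Query $i$ has a code $V_i\in\mathbb Z^D$ and a unit direction $\xi_i\in\mathbb R^L$.

Code entries have magnitude at most $M$. Item $r$ *matches* query $i$ if $\langle U_r,V_i\rangle=0$. It is *visible* to query $i$ if $|\tau\langle h_r,\xi_i\rangle-b|\le A$.

**Lemma 4.3.** Suppose the evaluator works in dimension $L+D+3$. Let $\nu_0\le m^{1-\theta+o(1)}\gamma_L$ be a probability measure with an explicit density. There is a test that preprocesses a group and a query list separately in time $O(m^{c+1})$, and then decides in time $O(ns\,m^{-50\eta})$ which queries raise an alarm.

For each query list and each $i$, there is a set $\mathcal B$, not depending on the group, with $\nu_0^{\otimes s}(\mathcal B)\le m^{-19\eta}$. If $(h_1,\dots,h_s)\notin\mathcal B$, then with probability at least $1-1/m$:

- query $i$ raises no alarm if no item matches it;
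- query $i$ raises an alarm if some visible item matches it.

*Proof.* Put $H=DM^2$, and let $R$ be the least odd integer exceeding $64H^2\log m$. Set
$$\zeta_1=\frac1{4DRM},\qquad\zeta=\frac{\zeta_1\kappa}{M\sqrt D},\qquad\Delta=\frac{\zeta}{2(R+1)}.$$
Thus $R=m^{4\eta+o(1)}$, $1/\zeta=m^{6\eta+o(1)}$ and $1/\Delta=m^{10\eta+o(1)}$.

**Inputs.** Represent query $i$ by
$$x_i=\Big(\tau\xi_i,\ \frac{\kappa V_i}{M\sqrt D},\ \kappa,\ \frac{\kappa i}n,\ \pi_i\Big),$$
where $\pi_i\in[\kappa,2\kappa]$ makes $x_i$ a unit vector. We have $\|x_i-x_j\|_2\ge\kappa/n$ for $i\ne j$, and $\|x_i+x_j\|_2\ge2\kappa$. So these vectors form a batch.

**Neurons.** We describe one round of the test. Draw independent uniform signs $a_r$ and uniform *tails* $\omega_r\in[0,1)^{D+3}$. For integers $0\le p\le R$ and $|q|\le4A/\zeta$, obtain $w_r^{p,q}$ from $(h_r,\omega_r)$ by two changes:

- add $p\zeta_1U_r$, modulo $1$, to the first $D$ tail coordinates;
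- add $q\zeta/\kappa$ to the next tail coordinate.

This gives $m^{10\eta+o(1)}$ tuples $Y^{p,q}=((w_r^{p,q},a_r))_r$.

Let $S$ contain the items whose first $D$ original tail coordinates lie in $(\frac1{4D},1-\frac1{4D})$. Each item belongs to $S$ with probability at least $1/2$. For $r\in S$ no coordinate wraps around, so
$$\langle w_r^{p,q},x_i\rangle-b=\zeta\big(z_r+p\langle U_r,V_i\rangle+q\big),\qquad z_r:=\frac{\langle w_r^{0,0},x_i\rangle-b}{\zeta}.\tag{1}$$

**Estimating the sums.** Fix the heads and codes. In each $Y^{p,q}$, the tails are independent and uniform on a unit cube that depends only on $q$. The signs are uniform and independent of the tails. Both statements also hold for $(Y^{p,q})^S$, since $S$ is independent of the signs.

Let $\nu_q$ be the product of $\nu_0$ and the uniform law on this cube. Points of the cube have squared norm $O(D+A^2/\kappa^2)=o(\log m)$. Hence $\nu_q\le m^{1-\theta+o(1)}\gamma_{L+D+3}$. We may therefore apply Lemma 4.1, with $t=\lceil m^{30\eta}\rceil$, to estimate
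$$\Sigma(p,q)=\sum_{r\in S}a_r\,\sigma(\langle w_r^{p,q},x_i\rangle-b).$$

For a list of heads $h$, let $\phi_q(h)$ be the probability that fresh tails from this cube and fresh signs make a bad tuple. Its mean under $\nu_0^{\otimes s}$ is at most $50/t$. Define
$$\mathcal B=\Big\{h:\ \sum_{p,q}2\phi_q(h)>1/20\Big\}.$$
By Markov's inequality, $\mathcal B$ has measure at most $m^{-20\eta+o(1)}$. For $h\notin\mathcal B$, all estimates for query $i$ have error at most $m^{-\epsilon}$, except with probability $1/20+o(1)\le1/16$.

**Filtering.** For each integer $|j|\le3A/\zeta$, Eq. (1) gives
$$\Phi_j:=\sum_{p,q}\lambda_{p,q}\Sigma(p,q+j)=\zeta\sum_{r\in S}a_r\,G_{\langle U_r,V_i\rangle}(z_r+j).$$
Accurate estimates determine $\Phi_j$ to within $4m^{-\epsilon}=o(\Delta)$. The round *flags* query $i$ if some estimated $|\Phi_j|$ is at least $\Delta/2$.

If no item matches, Part 1 of Lemma 4.2 gives $|\Phi_j|\le sm^{-2}=o(\Delta)$ for all $j$. The flag probability is then at most $1/16$.

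Suppose a visible item $r$ matches. Its tail contributes at most $2\kappa\sqrt{D+3}\le A$ to the pre-activation, so $|z_r|\le2A/\zeta$. Some allowed $j$ thus has $|z_r+j+R/2|\le1/2$. If $r\in S$, its term in $\Phi_j$ has modulus at least $\Delta$. Whatever the other terms are, one of the two values of $a_r$ then gives $|\Phi_j|\ge\Delta$. The flag probability is at least $1/4-1/16=3/16$.

Run $O(\log m)$ independent rounds, and raise an alarm if more than $1/8$ of them flag.

**Running time.** Preprocessing takes time $m^{c+10\eta+o(1)}$. The estimates take time $nm^{\theta-90\eta+o(1)}$, and filtering takes time $nm^{14\eta+o(1)}$. Since $\theta\ge100\eta$, both are $O(ns\,m^{-50\eta})$. ∎

When we test many groups against many query lists, we use the same evaluator coins for all of them. Each group and each query list is then preprocessed only once. The guarantee for an individual test is unchanged.

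### 4.4 From Training to Evaluation

**Lemma 4.4.** A $(\theta,\epsilon,c)$-trainer with $n\Lambda^2\le m^{\theta-\epsilon}$ yields a $(\theta,\epsilon/2,c)$-evaluator.

*Proof.* We maintain a vector $y$ with $\|y-F(W)\|_2\le E$. Start from $y=0$ and $E=\sqrt n\log m$. This is valid with probability $1-o(1)$, because $\mathbb E\|F(W)\|_2^2\le n$.

Run the trainer on $(y,E)$, and write $F(W')-F(W)=\sum_r\delta_r$ as a sum over neurons. Since $\sigma$ is $1$-Lipschitz, $\|\delta_r\|_2^2\le\frac nm\|w_r'-w_r\|_2^2$.

Sample $k=\lceil n\Lambda^2\log^3m\rceil$ independent uniform neurons, and let $\widehat\delta$ be $m$ times the average of their vectors $\delta_r$. Then
$$\mathbb E\Big\|\widehat\delta-\sum_r\delta_r\Big\|_2^2\le\frac mk\sum_r\|\delta_r\|_2^2\le\frac{n\Lambda^2E^2}k\le\frac{E^2}{\log^3m}.$$
Except with probability $O(\log^{-2}m)$, the trainer succeeds and the sampling error is at most $E/4$. In that case
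$$\|(y-\widehat\delta)-F(W)\|_2\le\|y-F(W')\|_2+E/4\le E/2.$$

Replace $(y,E)$ by $(y-\widehat\delta,E/2)$ and repeat from the same $W$. After $O(\log m)$ rounds, $E<1/m$. The total time is $nm^{\theta-\epsilon+o(1)}$, and the success probability is at least $0.95-o(1)$. ∎

**Remark 4.5.** The movement condition is mild. For gradient descent, the bounds of [SYZ21] give $\Lambda=4\sqrt n/\lambda$, where the least kernel eigenvalue satisfies $\lambda\ge m^{-\alpha}/(100n^3\log m)$ on our batches. For $\alpha=1/5$ and $n\le m^{1/100}$, this gives $n\Lambda^2=\widetilde O(m^{0.48})$.

## 5 Reductions

### 5.1 From Closest Pair to the Network

**Lemma 5.1.** Suppose that for some $c,\epsilon,\beta$ and every $C$, there is a $(1,\epsilon,c)$-evaluator in dimension $\lceil C\log m\rceil$. Then there is an $\epsilon'>0$ such that every $\mathsf{CP}_C$ can be solved in time $O(N^{2-\epsilon'})$. If $\beta=0$, every $\mathsf{NN}_C$ also has preprocessing time $O(N^2)$ and query time $O(N^{1-\epsilon'})$.

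*Proof.* Put $K=\max\{3K_\alpha,c+4,8\}$ and $m=\lceil N^{1/K}\rceil$. The constant $K$ does not depend on $C$. Split the $u_j$ into groups of size $s$, each listed in random order, and split the $v_i$ into lists of size $n$. Handle the at most $2m$ leftover strings by brute force.

For each possible inner product $k\ge k_0$, do the following.

1. Give each $u_j$ a head from Lemma 3.6. The lemma applies because $k^2/L\ge\frac12\log N\ge K_\alpha\log m$.
2. Give each $v_i$ the direction $v_i/\sqrt L$.
3. For each target from Part 1 of Lemma 3.4, test every group against every query list, with $\nu_0=\gamma_L$.
4. On an alarm, compare the query with all strings of the group.

Return the best pair seen.

**Correctness.** Fix a pair $(j,i)$. Condition on all query strings and on $\langle u_j,v_i\rangle=k\ge k_0$. For one target, the pair matches. The set $\mathcal B$ of that test is now fixed.

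Since $\epsilon\le1-\alpha$, we have $s\ge m^{(1+\alpha)/2}$. By Lemma 3.6, the heads avoid $\mathcal B$ and item $j$ is visible, except with probability $e^{-\Omega(\sqrt{\log m})}$. By Lemma 4.3, the pair is missed with probability $e^{-\Omega(\sqrt{\log m})}$.

By Fact 3.5, the expected number of missed pairs with inner product at least $k_1$ is $o(1)$. Hence we find a maximizing pair with probability $1-o(1)$.

**Running time.** There are $m^{o(1)}$ choices of $k$ and the target. Preprocessing costs $O(Nm^{c+2})$, and the tests cost $N^2m^{-50\eta+o(1)}$.

Without conditioning, the heads of a group have law $\gamma_L^{\otimes s}$ and are independent of the queries. Alarms without a match therefore cost $N^2m^{-19\eta+o(1)}$ in expectation. By Hoeffding's inequality, the expected number of pairs with inner product at least $k_0$ is at most $N^{7/4}$. The remaining alarms thus cost $\widetilde O(N^{7/4}m)$ in expectation.

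Stop after $N^2m^{-\eta}$ steps. This adds $o(1)$ to the failure probability and gives $\epsilon'=\eta/K$.

If $n=1$, we preprocess the groups in advance and handle each query alone. The same estimates give query time $O(m^{c+2}+Nm^{-\eta})=O(Nm^{-\eta})$. ∎

### 5.2 From Weak Search to Exact Reporting

Let $L=\lceil C'\log N\rceil$ and $y_0=20\sqrt{\log N/L}$, where $C'$ is a large integer. A *weak finder with gain $\epsilon'$* preprocesses $N$ vectors in $\mathbb R^L$ in time $\widetilde O(N^c)$. For some $T\ge1$, it answers a unit query with a list in time $\widetilde O(T)$.

Its guarantee is as follows. Fix any $w$ and $x$ with cosine at least $y_0$, and store $w$ together with $N-1$ independent Gaussian vectors. Then the query $x$ lists $w$ with probability at least $TN^{-1+\epsilon'}$.

**Lemma 5.2.** Fix $c$ and $\epsilon$. For all large $C'$, either of the following structures, with preprocessing time $O(N^c)$, yields a weak finder with gain $\epsilon/2$.

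- Part 1. A structure for $\mathsf{NN}_{C'}$ with query time $O(N^{1-\epsilon})$.
- Part 2. A structure for the width-$N$ network in dimension $L$ that, for every unit input, runs in time $T\ge1$ and lists at least $TN^{-\alpha+\epsilon}$ firing neurons in expectation.

*Proof.* In both parts, shuffle the stored vectors and draw a Haar-random orthogonal matrix $O$.

**Part 1.** Let $p(k)$ be the probability that the structure returns a given string, conditioned on that string having inner product $k$ with the query. By Fact 3.5 and Hoeffding's inequality, the maximum inner product lies in $I=[k_1,2\sqrt{L\log N}]$ with probability $1-o(1)$. Therefore
$$0.8\le\sum_{k\in I}N\Pr[\langle u,v\rangle=k]\,p(k)\le O(\log^2N)\max_{k\in I}p(k).$$
Fix $k^*\in I$ with $p(k^*)=\Omega(\log^{-2}N)$.

Store each vector $w$ as the string $u=\operatorname{sgn}(Ow)$, as in sign hashing [Cha02]. Given $x$, start from $v=\operatorname{sgn}(Ox)$ and flip its coordinates one at a time in random order. Query all $L+1$ strings on this walk.

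For the fixed pair $(w,x)$, the starting inner product has mean at least $\frac2\pi Ly_0\ge12\sqrt{L\log N}$, and it is at most $L$. So it exceeds $2\sqrt{L\log N}$ with probability $\Omega(1)$. The walk ends at $-v$, so in this case it passes through inner product $k^*$.

At the first such step, the law of the pair of strings is invariant under signed permutations of coordinates. The pair is therefore uniform subject to having inner product $k^*$. The other stored strings are independent and uniform. Thus $w$ is returned with probability $\Omega(\log^{-2}N)$, which suffices for $T=N^{1-\epsilon}$.

**Part 2.** Rescale each stored vector to the length of a fresh Gaussian vector, and apply $O$. Given $x$, choose a unit vector $x'\perp x$ and a uniform angle $\phi$. Query $O(x\cos\phi+x'\sin\phi)$.

Put $\delta=\epsilon/8$. Consider a stored vector whose cosine with the submitted query is $y$. Let $p(y)$ be the probability that it is listed, fires, and has length at most $(1+\delta)\sqrt L$. The cosine of two independent uniform directions has density $\chi(y)\le5\sqrt L\,e^{-Ly^2/2}$.

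For large $C'$, a Gaussian vector is longer than $(1+\delta)\sqrt L$, or has cosine above $y_0$ with the query, with probability at most $2N^{-3}$. The assumption therefore gives
$$\int_0^{y_0}p(y)\chi(y)\,dy\ge TN^{-1-\alpha+\epsilon}-2N^{-3}.$$
Wherever $p(y)>0$, firing forces $Ly^2/2\ge\alpha\log N/(1+\delta)^2$, so $\chi(y)\le5\sqrt L\,N^{-\alpha+2\delta}$. Hence $\int_0^{y_0}p(y)\,dy\ge\pi TN^{-1+\epsilon/2}$.

For the fixed pair $(w,x)$, the cosine with the submitted query equals $y_1\cos(\phi-\phi_0)$ for some $\phi_0$ and some $y_1\in[y_0,1]$. Its density on $(0,y_0)$ is at least $1/\pi$. The claim follows. ∎

**Lemma 5.3.** Suppose weak finders with fixed $c$ and $\epsilon'$ exist for all large $C'$. Then there is an $\epsilon''>0$ such that, for every $C$ and every $d\le C\log m$, the width-$m$ network has a reporting structure with preprocessing time $O(m^{1.01})$ and query time $O(m^{1-\epsilon''})$. For each unit input, it reports exactly the firing neurons with probability $1-o(1)$.

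*Proof.* Put $N=\lfloor m^{\alpha/(1000c)}\rfloor$. Choose $C'$ so large that $L\ge\max\{d,10\log m\}$, and pad to dimension $L$. With probability $1-o(1)$, all weights have length at most $2\sqrt L$. A firing weight of such length has cosine at least $b/(2\sqrt L)\ge y_0$ with the input.

Take a prime $P\in[m/N,2m/N]$. Arrange the weights in an $N\times P$ array, filling empty cells with fresh Gaussians. Put $\pi_0=TN^{-1+\epsilon'}$, and use $J=\lceil3\log m/\pi_0\rceil<P$ rounds. In round $j$, build an independent weak finder on each of the $P$ lines
$$\{(y,\ z+jy\bmod P):0\le y<N\},\qquad 0\le z<P.$$
Given an input, query all finders and check the neurons they return.

Lines of different slopes share at most one cell. Conditioned on one firing weight of length at most $2\sqrt L$, its $J$ chances of being found are therefore independent. It is missed with probability at most $(1-\pi_0)^J\le m^{-3}$. Take a union bound over the neurons.

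Preprocessing costs $\widetilde O(JPN^c)=\widetilde O(mN^c)$, and a query costs $\widetilde O(JPT)=\widetilde O(mN^{-\epsilon'})$. ∎

### 5.3 Low Dimension

**Lemma 5.4.** Assume Hypothesis OV. For all $c,\epsilon,\beta$ there is a constant $d_0$ such that no $(1-\alpha,\epsilon,c)$-evaluator exists in dimension $d_0$.

*Proof.* Put $K=c+4$. Let $C$ be the constant that Hypothesis OV provides for the saving $\eta/K$. Given an instance of size $N$, put $m=\lceil N^{1/K}\rceil$ and take the codes from Part 2 of Lemma 3.4. Their dimension $D$ is a constant. Set $d_0=D+4$, and suppose that an evaluator exists.

Apply Lemma 4.3 with one-dimensional heads and with $\xi_i=1$. Draw the heads independently from the uniform law $\nu_0$ on $[b/\tau,b/\tau+1]$. Every item is then visible to every query, and
$$\nu_0\le\sqrt{2\pi}\,e^{(b/\tau+1)^2/2}\,\gamma_1=m^{\alpha+o(1)}\gamma_1,$$
as the lemma requires for $\theta=1-\alpha$.

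Split the lists as in Lemma 5.1. For each of the at most $m^\eta$ targets, test every group against every query list. Check alarms by brute force, and stop on finding an orthogonal pair. If such a pair exists, it causes an alarm with probability $1-o(1)$.

The expected total cost of preprocessing, tests and false alarms is
$$O(Nm^{c+2})+O(N^2m^{-49\eta})+\widetilde O(N^2m^{-18\eta}).$$
Stopping after $N^2m^{-\eta}\le N^{2-\eta/K}$ steps gives a bounded-error algorithm. This contradicts the choice of $C$. ∎

The matching upper bound is the classical bucketing method [IM98].

**Lemma 5.5.** For all $C$ and $\epsilon>0$, a network in dimension $d\le C\log m$ can be preprocessed in polynomial time so that each unit input is evaluated in time $O(m^{1-\alpha+\epsilon})$ with probability $1-o(1)$.

*Proof.* With probability $1-o(1)$, all weights have length at most $C_1\sqrt{\log m}$, where $C_1=\sqrt C+2$. Fix a small constant $\delta>0$. The grid $(\delta/\sqrt d)\mathbb Z^d$ has $O(1/\delta)^d=m^{O(1)}$ points in the unit ball. For each such point $\widehat x$, store the neurons with $\langle w_r,\widehat x\rangle>b-\delta C_1\sqrt{\log m}$.

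Given $x$, round each coordinate toward zero to obtain $\widehat x$. Since $\|x-\widehat x\|_2\le\delta$, the stored list contains every firing neuron. Its expected length is at most
$$m^{1-(\sqrt{2\alpha}-\delta C_1)^2/2}\le m^{1-\alpha+\epsilon/2}$$
for small $\delta$. Scan the list and apply Markov's inequality. ∎

## 6 Main Results

Our first theorem uses no hardness assumption.

**Theorem 6.1 (Main result I: equivalence).** Fix $\alpha\in(0,1)$. Read each statement below as beginning with "there are $c,\epsilon>0$ such that for every integer $C\ge3$". Networks have dimension $\lceil C\log m\rceil$, and hidden constants may depend on $C$. The following are equivalent.

1. **Evaluation.** There is a $(1,\epsilon,c)$-evaluator for a single input.
2. **Exact reporting.** After $O(m^{1.01})$ preprocessing, the firing neurons of any given unit input can be reported in time $O(m^{1-\epsilon})$ with probability $1-o(1)$.
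3. **Beating uniform sampling.** After $O(m^c)$ preprocessing, some query algorithm with running time $T=T(m)\ge1$ lists at least $Tm^{-\alpha+\epsilon}$ firing neurons in expectation, for every unit input.
4. **Nearest neighbors.** $\mathsf{NN}_C$ has preprocessing time $O(N^c)$ and query time $O(N^{1-\epsilon})$.

Each of them refutes Hypothesis CP.

*Proof.* Statement 2 implies 1 by summing over the reported neurons. It implies 3 because $m^{1-\alpha-o(1)}$ neurons fire with probability $1-o(1)$. By Lemma 5.1, statement 1 implies 4 and refutes Hypothesis CP. By Lemmas 5.2 and 5.3, each of 3 and 4 implies 2. ∎

**Theorem 6.2 (Main result II: high dimension).** Assume Hypothesis CP, and let $d=\omega(\log m)$. For all $\alpha\in(0,1)$, $\beta\in[0,1]$ and $c,\epsilon>0$, none of the following exists:

- a $(1,\epsilon,c)$-evaluator;
- a $(1,\epsilon,c)$-trainer with $n\Lambda^2\le m^{1-\epsilon}$;
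- a structure with polynomial preprocessing that, for every unit input, lists $Tm^{-\alpha+\epsilon}$ firing neurons in expectation in time $T\ge1$.

*Proof.* By padding, any of these would exist in every dimension $\lceil C\log m\rceil$, with the same constants. Lemma 5.1 excludes the first. Lemma 4.4 reduces the second to the first. Theorem 6.1 excludes the third. ∎

**Theorem 6.3 (Main result III: low dimension).** Fix $\alpha\in(0,1)$, $\beta\in[0,1]$ and $\epsilon>0$.

- If $d=O(\log m)$, polynomial preprocessing of the weights allows evaluation in time $O(m^{1-\alpha+\epsilon})$ per input.
- Assume Hypothesis OV or randomized SETH. For every $c$ there is a constant $d_0$ such that, for $d\ge d_0$, there is no $(1-\alpha,\epsilon,c)$-evaluator, and no $(1-\alpha,\epsilon,c)$-trainer with $n\Lambda^2\le m^{1-\alpha-\epsilon}$.

*Proof.* The first part is Lemma 5.5. The second follows from Lemmas 5.4 and 4.4 and padding. ∎

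## 7 Discussion and Limitations

Under the two hypotheses, the value of preprocessing changes at dimension $\Theta(\log m)$. From superconstant up to logarithmic dimension, the exponent $4/5$ of [SYZ21] is attainable and optimal. Beyond that, the exponent is $1$.

Two consequences concern other parts of [SYZ21]. First, its authors note that LSH may miss firing neurons. By Theorem 6.2, in high dimension every truly sublinear retrieval scheme misses all but a polynomially small fraction of them at initialization. Second, given quantum access to the weights, their $\widetilde O(m^{9/10}nd)$ quantum algorithm is polynomially faster in this regime than every classical evaluator with polynomial preprocessing.

Our results have the following limitations.

- We do not derive Hypothesis CP from SETH. Theorem 6.1 does show that an assumption of this kind is unavoidable, since the single-input lower bound is equivalent to the hardness of $\mathsf{NN}_C$.
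- The evaluation bounds need accuracy $m^{-1/2-\epsilon}$. Constant relative accuracy remains open.
- The training bounds concern total time from a given initialization. They allow cheap iterations after a joint pass over weights and data, as in [ALS+23]. They do not cover algorithms that change the model or move far from the initialization.

## Appendix

**Roadmap.** Appendix A proves Lemma 3.4 using known encodings. Appendix B proves Fact 3.5 and Lemma 3.6.

## A Integer Codes

**Part 1.** We use Kronecker substitution and enumerate the targets as in [Wil18]. Put $e=\lceil\sqrt L\rceil$ and $B=2L+1$. Pad the strings with zeros and cut them into $e$ blocks of length $e$. For block $j$, set
$$U_j=\sum_{l=0}^{e-1}u_{j,l}B^l,\qquad V_j=\sum_{l=0}^{e-1}v_{j,l}B^{e-1-l}.$$
As a polynomial in $B$, the inner product $\langle U,V\rangle$ has coefficients in $[-L,L]$. These are therefore its unique balanced base-$B$ digits. The digit of $B^{e-1}$ is $\langle u,v\rangle$. Let $\mathcal T$ consist of the integers of magnitude at most $B^{2e}=m^{o(1)}$ in which that digit is $k$.

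**Part 2.** We use the following result.

**Lemma A.1 ([SXY26, Lemma 3.1]).** There are absolute constants $K_0,J_0,w_0$ with the following property. Let $e\ge1$ and $J\ge J_0$ be integers, and put $B=\lceil J^{K_0e\sqrt J}\rceil$. There are maps $\phi,\phi':\{0,1\}^e\to\{0,\dots,B-1\}^{w_0}$ and a set $\mathcal T_0$ such that, for all $u,v\in\{0,1\}^{eJ}$ cut into $J$ blocks, the sum
$$\sum_{j=1}^J\langle\phi(u^j),\phi'(v^j)\rangle$$
is at most $B$, and lies in $\mathcal T_0$ if and only if $\langle u,v\rangle=0$.

We make this constructive with one step of Chen's Chinese remainder recursion [Che20]. Let $J$ be a large constant and $e=\lceil\frac12\log_2\log m\rceil$. There are $B^{2w_02^e}=m^{o(1)}$ candidate pairs of maps, and each can be checked in polylogarithmic time. Exhaustive search thus finds $\phi$, $\phi'$ and $\mathcal T_0$.

Pad the input strings with zeros and cut them into $P=\lceil L/(eJ)\rceil$ pieces of length $eJ$. Encode each piece as a vector in $\mathbb Z^{w_0J}$. For large $J$ we have $B\ge\log^2m$, so there are $P$ distinct primes in $(B,B^2]$. Assign one prime to each piece, and combine the encodings coordinatewise by the Chinese remainder theorem. This gives vectors $U,V$ with entries below $B^{2P}$.

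Modulo each prime, $\langle U,V\rangle$ equals the sum in Lemma A.1 for the corresponding piece. Let $\mathcal T$ consist of the integers in $[0,w_0JB^{4P}]$ all of whose residues lie in $\mathcal T_0$. Finally,
$$\log(1+w_0JB^{4P})=O\Big(\frac{C\log J}{\sqrt J}\Big)\log m+O_J(\log\log m),$$
which is at most $\eta\log m$ when $J$ is large. ∎

Lemma A.1 is needed only to reach constant dimension in Theorem 6.3. Using Part 1 in its place proves that lower bound for $d=\omega(\sqrt{\log m})$.

## B Probability Tools

### B.1 Proof of Fact 3.5

Let $P\in\{N,N^2\}$ be the number of pairs, and put $G(k)=\Pr[\langle u,v\rangle\ge k]$. For each attainable $k$, the standard entropy bound on binomial coefficients gives
$$\Pr[\langle u,v\rangle=k]\ge\frac{e^{-k^2/L}}{L+1}.$$
Let $k_1$ be the largest integer with $PG(k_1)\ge\log N$. The first attainable value $k\ge k_0$ has probability $N^{-1/2-o(1)}$ or more, so $k_1\ge k_0$. Also $k_1<L$, since $N^22^{-L}<1$.

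Consecutive binomial coefficients differ by a factor of at most $L$. Hence
$$PG(k_1)\le(L+1)\,PG(k_1+2)\le(L+1)\log N.$$
The $P$ inner products are pairwise independent. By Chebyshev's inequality, none reaches $k_1$ with probability at most $1/\log N$. ∎

### B.2 Proof of Lemma 3.6

Maps from bits to Gaussians are standard in reductions between planted problems [BBH18]. Here the map must create a mean shift of $b$ with a likelihood ratio not much larger than $e^{b^2/2}=m^\alpha$.

**The map.** Let $\varphi$ be the standard normal density, and let $\psi(y)=\max\{-1,\min\{1,gy\}\}$ for a gain $g>0$ chosen below. Given $u$, draw the coordinates $h_l$ independently with densities $\varphi(y)(1+u_l\psi(y))$. These are densities because $\psi$ is odd. Averaging over $u_l$ gives $\varphi$, which proves Part 1.

Put $\varrho=k/L$. In Part 2, replace the conditioned string by one in which the products $u_lv_l$ are independent with mean $\varrho$. Call this law $\mathbb P_\varrho$. Under it, $k$ is the most likely value of $\langle u,v\rangle$, and conditioning on that value recovers the original law. Probabilities therefore grow by a factor of at most $L+1$ on returning to the original law, and it suffices to work under $\mathbb P_\varrho$.

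Under $\mathbb P_\varrho$, the variables $y_l=v_lh_l$ are independent with density $\varphi(y)(1+\varrho\psi(y))$.

**Visibility.** Gaussian integration by parts gives
$$\mathbb E_\varrho\frac{\langle h,v\rangle}{\sqrt L}=\varrho\sqrt L\,I(g),\qquad I(g):=g\Pr_{y\sim\gamma_1}[|y|\le1/g]\ge g(1-g^2).$$
We have $b/(\tau\varrho\sqrt L)\le\sqrt{3/K_\alpha}$. For $K_\alpha\ge48$, continuity of $I$ gives a $g$ with $g^2\le12/K_\alpha$ for which the mean equals $b/\tau$.

Each $y_l$ has density at most $2\varphi$, so it is sub-Gaussian with an absolute constant. Hence
$$\mathbb P_\varrho\big[|\tau\langle h,v\rangle/\sqrt L-b|>A\big]\le2e^{-\Omega(A^2)}=e^{-\Omega(\sqrt{\log m})}.$$

**The likelihood ratio.** The density of $h$ relative to $\gamma_L$ is $\mathcal L(h)=\prod_l(1+\varrho\psi(y_l))$. For $|z|\le1$ and $0<\delta\le1$,
$$\frac{(1+z)^{1+\delta}+(1-z)^{1+\delta}}2\le1+\frac{\delta(1+\delta)}2z^2+\delta z^4.$$
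This follows from the binomial series, because $\binom{1+\delta}j\le\frac{2\delta}{j(j-1)}$ for even $j\ge4$.

Under $\gamma_1$, the variable $\psi(y)$ is symmetric, with $\mathbb E\psi^2\le g^2$ and $\mathbb E\psi^4\le3g^4$. Therefore
$$\log\mathbb E_\varrho\mathcal L^\delta\le\frac\delta2L\varrho^2g^2(1+\delta+6g^2)\le\delta\alpha\log m\cdot\frac{1+\delta+6g^2}{\tau^2(1-g^2)^2}.$$
Choose $\delta$ small and $K_\alpha$ large, depending only on $\alpha$, so that the last expression is at most $\delta\frac{1+3\alpha}4\log m$. Put $\Gamma=m^{(1+\alpha)/2}$. Markov's inequality gives
$$\mathbb P_\varrho[\mathcal L>\Gamma]\le m^{-\delta(1-\alpha)/4}.$$

**Avoiding $\mathcal B$.** Let $\mathcal L'=\mathcal L\cdot\mathbf 1_{\mathcal L\le\Gamma}$. Under $\gamma_L$, its mean is at most $1$ and its second moment is at most $\Gamma$.

The special head occupies a uniformly random position among independent Gaussian heads $h^{(1)},\dots,h^{(s)}$. So the probability that it has $\mathcal L\le\Gamma$ and that the list lies in $\mathcal B$ equals
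$$\mathbb E_{\gamma_L^{\otimes s}}\Big[\mathbf 1_{\mathcal B}\cdot\frac1s\sum_{r=1}^s\mathcal L'(h^{(r)})\Big].$$
By the Cauchy–Schwarz inequality and $s\ge\Gamma$, this is at most
$$\sqrt{\gamma_L^{\otimes s}(\mathcal B)\,(1+\Gamma/s)}\le m^{-\Omega(1)}.$$
Adding the three failure probabilities and multiplying by $L+1$ proves Part 2. ∎
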